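\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Gd}{\mathcal G_d}
\newcommand{\dof}{\operatorname{dof}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nearly Quadratic Degree Bounds for\\ Generating Invariants of Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomials of quadratic degree separate clouds of $n$ points in a fixed dimension, up to rigid motions and permutations. For the stronger property of generating all invariant polynomials, the available degree bound was quartic. We prove that the invariant ring is generated in degree $n^{2+o(1)}$, which is the optimal exponent. The upper bound holds with or without reflections and translations, and for every group of permutations. It follows from a trade-off between degree and dimension: on every $s$-dimensional cone of complex Gram matrices of bounded rank, some homogeneous invariant of positive degree at most $n^{2+o(1)}/s$ is nonzero. We show that this trade-off is tight up to the $o(1)$ term. As consequences, equivariant features are also generated in nearly quadratic degree, and every smooth invariant function of a point cloud is exactly a smooth function of the invariants of degree $n^{2+o(1)}$.
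\end{abstract}

\section{Introduction}

Many quantities in the sciences depend on a list of $n$ points in $\R^d$, and do not change when the points are relabeled or moved rigidly. The energy of a cluster of identical atoms is a typical example. Models for such quantities are often assembled from invariant polynomials, either explicitly \cite{ace} or through tensor products inside a neural network \cite{tfn,mace}. The degree of these polynomials has to be truncated, and one would like to know which degree is enough.

There are two standards for being enough. The weaker one is \emph{separation}: the retained invariants should distinguish inequivalent point clouds. Hordan, Derksen, Petrache and Dym \cite{hdpd} recently proved that in each fixed dimension $d\ge2$ this takes degree $\Theta(n^2)$. The stronger one is \emph{generation}: every invariant polynomial should be a polynomial in the retained ones. This is the classical problem of invariant theory. It is also the relevant standard when derivatives matter, as they do when forces are computed from an energy. The function $t^3$ separates the points of the line, but $t$ is not a smooth function of $t^3$. In general, all smooth invariants are smooth functions of the retained invariants exactly when the latter generate (Corollary~\ref{cor:smooth}).

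Generation is well understood for each symmetry alone. Degree $2$ suffices for the orthogonal group, and degree $n$ for the symmetric group \cite{weyl}. For the two together, the best published bound we know is $O(n^4)$, inherited from the invariant theory of weighted graphs \cite{gobel,thiery}. Thi\'ery's computations from 2000 suggested that the truth for graphs is quadratic \cite{thiery}.

In this work we show that the exponent for point clouds is $2$. A standard way to bound generators is to cut the space of Gram matrices down to the origin by about $dn$ equations derived from invariants, and to add up their degrees. Each equation can be taken of degree $O(n^2)$, and some must have degree of this order, so the direct use of this method stops at a cubic bound. We prove that very few of the equations need such a high degree. The $s$-th largest degree can be taken to be $n^{2+o(1)}/s$, and the total becomes a harmonic sum.

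Our results are the following.
\begin{enumerate}
\item The invariants of point clouds are generated in degree $n^{2+o(1)}$, in every fixed dimension and more generally for $d=o(\log n/\log\log n)$ (Theorem~\ref{thm:main}).
\item A trade-off between the degree of invariants and the dimension of their common zero set, with nearly matching upper and lower bounds (Theorem~\ref{thm:trade} and Proposition~\ref{prop:lower}).
\item Nearly quadratic degree bounds for generating equivariant features, and for the exact representation of smooth invariant functions (Corollaries~\ref{cor:equi} and~\ref{cor:smooth}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Invariant Theory}
G\"obel's bound for permutation groups \cite{gobel} gives generators of degree $O(n^4)$ for weighted graphs on $n$ vertices. Thi\'ery \cite{thiery} sharpened the lower order terms for loopless graphs, and proposed $\binom n2-1$ as the true value. Gripaios, Haddadin and Lester \cite{ghl} studied the rings considered here in the setting of particle physics, and computed generators for small $n$. Without rotations, Reimers and Sezer \cite{rs} proved the bound $\binom n2+1$ for every group of permutations of the points.

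Our reduction to a system of parameters uses the theorems of Hochster and Roberts \cite{hr} and Kempf \cite{kempf}, as in Derksen's general bounds \cite{derksen}. It passes through the top degree of the coinvariants, as in Kohls and Sezer \cite{ks}. We take from \cite{hdpd} the idea of summing an interpolating polynomial over all labelings. The device of differentiating a vanishing polynomial of least degree is familiar from the joints problem \cite{kss,quilodran}. The main new step is to use the tangent directions of a family of point clouds to lower the cost of interpolation.

\paragraph{Completeness of neural networks}
Dym, Amir, Dang and Morris \cite{dadm} showed that a non-polynomial network with only scalar and vector features separates three-dimensional point clouds. Their results concern separation and uniform approximation, and give no bound on generators.

\subsection{Notation}

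We write $V=\R^{d\times n}$ for the space of point clouds, with $d\ge1$ and $n\ge3$, and $[n]=\{1,\dots,n\}$. The groups we consider are $G=H\times\Gamma$. Here $H\in\{O(d),SO(d),E(d),SE(d)\}$ moves all columns simultaneously, and a subgroup $\Gamma\le S_n$ permutes them. Proper subgroups $\Gamma$ describe, for instance, molecules with several atom types. The \emph{generation degree} $\beta(G,V)$ is the least $D$ such that the invariants of degree at most $D$ generate the algebra $\R[V]^G$. Logarithms are natural unless a base is shown, and
\[
\omega=\exp\sqrt{d\,\log n\,\log\log n}.
\]
Thus $\omega=n^{o(1)}$ whenever $d=o(\log n/\log\log n)$.

Our proofs use complex points, with the bilinear form $\ip uv=u^Tv$. Let $\Gd$ be the variety of complex symmetric $n\times n$ matrices of rank at most $d$. It is the image of the Gram map $U\mapsto U^TU$ on $\C^{d\times n}$, so it is irreducible of dimension at most $dn$. A \emph{cone} is a Zariski closed set that is stable under scalar multiplication. A \emph{graph invariant} is a polynomial on symmetric $n\times n$ matrices that is unchanged when the same permutation is applied to rows and columns. Subscripts select submatrices: $U_L$ consists of the columns in $L$, $Y_{A\bullet}$ of the rows in $A$, and $Y_{AA}$ is the principal submatrix on $A$.

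\section{Degree Bounds for Generating Polynomials on Point Clouds}

We first record what limits any degree bound (Subsection~\ref{sub:lower}). We then state the upper bounds and derive generation from the trade-off (Subsection~\ref{sub:upper}), and finally translate the result to weighted graphs (Subsection~\ref{sub:graphs}).

\subsection{Lower Bounds for Point Clouds}\label{sub:lower}

For $d\ge2$, invariants of degree less than $n^2/4-1$ do not separate the orbits of $H\times S_n$ \cite[Theorem 1]{hdpd}. Generators do separate them, so
\begin{equation}\label{eq:lower}
\beta(H\times S_n,V)\ge n^2/4-1 .
\end{equation}
The proof in \cite{hdpd} uses two regular polygons. Deforming one of two polygons gives large families on which all invariants of low degree vanish.

\begin{proposition}\label{prop:lower}
Let $d\ge2$, $1\le s\le n-2$ and $p=\lfloor (n-s)/2\rfloor$. There is an irreducible cone $Z\subseteq\Gd$ of dimension $s$ on which every homogeneous graph invariant of degree $1\le k\le p^2/s$ vanishes.
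\end{proposition}

\begin{proof}
Write $e_j$ for the elementary symmetric polynomials. Let $v\in\C^p$ list the $p$-th roots of unity. Let $u$ range over an irreducible component of $\{e_1=\dots=e_p=0\}\subseteq\C^{p+s}$, which is a cone of dimension $s$. Let $Z$ consist of the matrices with off-diagonal blocks $uv^T$ and $vu^T$, and zeros elsewhere.

On matrices of this shape, a homogeneous graph invariant of degree $k\ge1$ is a polynomial in the $e_j(u)$ and $e_j(v)$, of degree $k$ in $u$ and of degree $k$ in $v$. Suppose it is nonzero on $Z$. Since $e_j(v)=0$ for $1\le j<p$, the integer $p$ divides $k$. Since $e_j(u)=0$ for $1\le j\le p$, we have $k=ip+\delta$ with $1\le i\le\delta\le is$. Hence $p$ divides $\delta$, so $is\ge p$ and $k>p^2/s$.
\end{proof}

\subsection{Upper Bounds for Point Clouds}\label{sub:upper}

Our main theorem matches the exponent in \eqref{eq:lower}.

\begin{theorem}\label{thm:main}
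There is an absolute constant $c$ such that for all $H\in\{O(d),SO(d),E(d),SE(d)\}$ and all $\Gamma\le S_n$,
\[
\beta(H\times\Gamma,\R^{d\times n})\le n^2\exp\Bigl(c\sqrt{d\,\log n\,\log\log n}\Bigr).
\]
In particular, $\beta(H\times S_n,\R^{d\times n})=n^{2+o(1)}$ for every fixed $d\ge2$.
\end{theorem}

It rests on a converse to Proposition~\ref{prop:lower}, which by that proposition is tight up to a power of $\omega$ for $d\ge2$ and all $s\le n/2$.

\begin{theorem}\label{thm:trade}
There is an absolute constant $c_1$ such that for every irreducible cone $Z\subseteq\Gd$ of dimension $s\ge1$, some homogeneous graph invariant of positive degree at most $\omega^{c_1}n^2/s$ does not vanish identically on $Z$.
\end{theorem}

\begin{proof}[Proof idea]
Write a general element of $Z$ as the Gram matrix of $n$ complex points. We look for a polynomial in a short tuple of labeled points and in the unlabeled cloud that is nonzero on only one kind of tuple. Its sum over all tuples is an invariant in which nothing cancels. Excluding one candidate for a labeled point costs degree about $n$. We exclude about $s$ candidates at the same price.

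To do so we use the $s$ independent ways in which the points can move inside $Z$. Differentiating a relation among symmetric functions expresses the velocity of a point by polynomials of degree about $n$, up to an error of small rank. A multilinear polynomial in several velocities cancels this error. Motions that fix a set of candidates then give a polynomial that vanishes on them. This fails for large sets of points that barely move, but such points can be made mutually orthogonal by passing to a subcone of almost the same dimension. After about $n/s$ rounds, only about $n^2/s$ values remain possible for each relevant inner product, and interpolation finishes the proof. The full proof is in Appendix~\ref{app}.
\end{proof}

We now deduce Theorem~\ref{thm:main}. Let $R$ be the graded ring of invariants of $O(d,\C)$ or $SO(d,\C)$ on $\C^{d\times n}$, and let a subscript $+$ denote the part of positive degree. We use three classical facts.
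\begin{itemize}
\item $R$ is generated by the inner products of the columns and, for $SO(d,\C)$, their $d\times d$ determinants \cite{weyl}. A product of two determinants is a polynomial in the inner products, so $R$ is a finite extension of $\C[\Gd]$.
\item $R$ is Cohen--Macaulay \cite{hr}.
\item The Hilbert series of $R$ is a rational function of degree at most $0$ \cite{kempf}.
\end{itemize}

\begin{proposition}\label{prop:top}
There is $\Delta\le\omega^{O(1)}n^2$ such that every homogeneous element of $R$ of degree greater than $\Delta$ lies in the ideal $R^{S_n}_+R$.
\end{proposition}

\begin{proof}
Let $\delta=\dim\Gd\le n^2$ and $k_s=\lfloor\omega^{c_1}n^2/s\rfloor$. Let $\mathcal I$ be the ideal of $\C[\Gd]$ generated by the homogeneous graph invariants of positive degree. For $s=\delta,\delta-1,\dots,1$ we choose $f_s\in\mathcal I$, homogeneous of degree $k_s$ in the matrix entries, so that $f_\delta,\dots,f_s$ cut out a cone of pure dimension $s-1$.

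Suppose the previous choices cut out a cone of pure dimension $s$. For each of its components, Theorem~\ref{thm:trade} gives an invariant of degree at most $k_s$ that is nonzero there. Multiplying by a power of a linear form that is also nonzero there gives an element of $\mathcal I$ of degree exactly $k_s$. A general linear combination $f_s$ of these elements vanishes on no component, as required.

The $f_s$ form a homogeneous system of parameters of $R$, with degrees $2k_s$. As $R$ is Cohen--Macaulay, they are a regular sequence. The Hilbert series of $R/(f_1,\dots,f_\delta)$ is therefore that of $R$ multiplied by $\prod_s(1-t^{2k_s})$. It is a polynomial of degree at most
\[
\Delta:=2\sum_{s=1}^{\delta}k_s\le 2(1+2\log n)\,\omega^{c_1}n^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H$ be $O(d)$ or $SO(d)$, so that $R^\Gamma$ is the complexification of $\R[V]^{H\times\Gamma}$. Let $f\in R^\Gamma$ be homogeneous of degree greater than $\Delta+d+2$. The generators of $R$ have degree at most $d+2$, so Proposition~\ref{prop:top} gives $f=\sum_i g_ih_i$ with homogeneous $g_i\in R^{S_n}_+$ and $h_i\in R_+$. Averaging over $\Gamma$, we may take $h_i\in R^\Gamma_+$. Thus $f$ is a polynomial in invariants of smaller degree, and $\beta\le\Delta+d+2\le\omega^{O(1)}n^2$.

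If $f$ is also translation invariant, then $f=f\circ\pi$, where the linear map $\pi$ subtracts the centroid. Composing the generators found above with $\pi$ therefore gives generators for $E(d)\times\Gamma$ and $SE(d)\times\Gamma$. The last assertion follows from \eqref{eq:lower}.
\end{proof}

The argument takes place over $\C$, so it gives the same bound for the Lorentz and permutation invariants studied in \cite{ghl}.

\subsection{Degree Bounds for Weighted Graphs of Low Rank}\label{sub:graphs}

The Gram map identifies $\C[\Gd]^{S_n}$ with the complexified invariant ring of $O(d)\times S_n$, and doubles degrees. Theorem~\ref{thm:main} and \eqref{eq:lower} thus confirm the exponent proposed by Thi\'ery for graphs whose weight matrix has low rank.

\begin{corollary}
If $d\ge2$ and $d=o(\log n/\log\log n)$, then the ring of graph invariants restricted to matrices of rank at most $d$ has generation degree $n^{2+o(1)}$.
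\end{corollary}

\section{Consequences for Invariant Models}

\subsection{Equivariant Features}

Networks for point clouds compute features with values in $W\otimes W'$. Here $W\subseteq(\R^d)^{\otimes\ell}$ is a subrepresentation, such as the spherical harmonics of order $\ell$, on which translations act trivially. The factor $W'$ is a representation of $\Gamma$, such as $\R$ for global features or $\R^n$ for node features.

\begin{corollary}\label{cor:equi}
The $G$-equivariant polynomial maps $V\to W\otimes W'$ are generated, as a module over $\R[V]^G$, in degree at most $\ell+\omega^{O(1)}n^2$.
\end{corollary}

\begin{proof}
As before, we may complexify and ignore translations. Let $M$ be the $R$-module of $H$-equivariant maps to $W\otimes W'$. An equivariant map to $(\C^d)^{\otimes\ell}$ is an invariant of $n+\ell$ vectors that is linear in each of the last $\ell$. It is therefore a combination of products of inner products and at most one determinant. Hence $M$ is generated in degree at most $\ell+d$. By Proposition~\ref{prop:top}, its elements of degree greater than $\Delta+\ell+d$ lie in $R^{S_n}_+M$. Now average over $\Gamma$ and use induction on the degree.
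\end{proof}

\subsection{Smooth Functions and MACE}

\begin{corollary}\label{cor:smooth}
Let $g$ list a homogeneous basis of the $G$-invariant polynomials of degree at most $D$. Every $C^\infty$ invariant function on $V$ has the form $F\circ g$ with $F\in C^\infty$ if and only if $D\ge\beta(G,V)$. For $\Gamma=S_n$ and fixed $d\ge2$, the least such $D$ is $n^{2+o(1)}$.
\end{corollary}

\begin{proof}
Schwarz \cite{schwarz} proved that for an orthogonal representation of a compact Lie group, every smooth invariant is a smooth function of any finite generating set of the invariant polynomials. If $G$ contains translations, apply this on the subspace of centered clouds. Conversely, if a homogeneous polynomial $f$ equals $F\circ g$, then comparing Taylor series at the origin expresses $f$ as a polynomial in $g$. The last assertion is Theorem~\ref{thm:main}.
\end{proof}

The one-layer variant of MACE in \cite[Section 3.2]{hdpd} expresses every $SE(3)\times S_n$ invariant polynomial of degree at most $D$, using correlation order $\min\{D,n-1\}$ and irreducible order $\lfloor D/2\rfloor$. Every smooth invariant potential is therefore exactly a smooth function of finitely many outputs of this model, at irreducible order $n^{2+o(1)}$. This representation also reproduces forces and higher derivatives at all configurations, including symmetric ones.

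\section{Conclusion, Limitations and Future Work}

In fixed dimension, generating the invariants of point clouds costs the same power of $n$ as separating them. Two gaps remain. First, we do not know whether the generation degree is $O(n^2)$. By Proposition~\ref{prop:lower}, adding up the degrees of a system of parameters as in Proposition~\ref{prop:top} cannot give less than a constant times $n^2\log n$, so that would need another method. Second, our bound is useful only in low dimension, and Thi\'ery's problem for graphs of unrestricted rank remains open. A version of Theorem~\ref{thm:trade} with $n^{o(1)}$ in place of $\omega^{c_1}$ for $d=n$ would settle its exponent.

\appendix

\section{Proof of Theorem~\ref{thm:trade}}\label{app}

Fix an irreducible cone $Z\subseteq\Gd$ of dimension $s\ge1$. All implied constants are absolute. Note that $2$, $d$ and $\log n$ are each at most $\omega^{O(1)}$, and that $s\le\min\{dn,n^2\}$.

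\subsection{Parameters and a general point}

The elementary symmetric polynomials in the $n^2$ matrix entries are graph invariants whose only common zero is $0$. This proves the theorem when $n\le\omega^{O(1)}$. We may thus assume $n\ge\omega^{c_0}$ for a large absolute constant $c_0$. In particular, $n$ is large and $d\le\log n$. Put
\[
q=\Bigl\lceil\frac{\log\omega}{\log\log n}\Bigr\rceil,\qquad
\lambda=\lceil 2(q+1)\omega^3\rceil,\qquad
m=\lceil(3d+2)\log_2n\rceil,\qquad
N=\binom{m+q}{q},
\]
\[
K=2d^2+d+dmN^2,\qquad a=3n\lambda,\qquad b=\lceil 2Kn/s\rceil .
\]
Since $m=O(\log^2n)$ and $N\le(m+1)^q$, the numbers $q,\lambda,m,N,K$ are at most $\omega^{O(1)}$, with exponents independent of $c_0$. Hence
\begin{equation}\label{eq:sizes}
a\le\omega^{O(1)}n,\qquad b\le\omega^{O(1)}n/s,
\end{equation}
and $am+1\le n^3$ if $c_0$ is large. Using also $\omega^q\ge n^d$, we obtain
\begin{equation}\label{eq:count}
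\binom{\lambda+q+1}{q+1}>(2\omega^3)^{q+1}\ge2^{q+1}(n\lambda+1)^d,
\qquad 2^m>n(am+1)^d .
\end{equation}

\paragraph{Passing to a subcone.}
Consider an irreducible cone $Z'\subseteq Z$ and a set $A\subseteq[n]$. We call $(Z',A)$ \emph{admissible} if
\begin{enumerate}
\item[(A1)] $Y_{AA}=0$ for all $Y\in Z'$;
\item[(A2)] one subspace of $\C^A$ of dimension at most $d$ contains the columns of $Y_{A\bullet}$ for all $Y\in Z'$;
\item[(A3)] $\dim Z'\ge s-K|A|/b$.
\end{enumerate}
The pair $(Z,\emptyset)$ is admissible. Fix an admissible pair $(Z',A)$ with $|A|$ maximal. By (A3), $\dim Z'\ge s/2>0$.

Let $r$ be the largest rank of a matrix in $Z'$, so $1\le r\le d$. A symmetric matrix of rank $r$ equals $U^TU$ for some $U\in\C^{r\times n}$ of rank $r$, unique up to $O(r,\C)$. So the Gram map from $\{U:\operatorname{rank}U=r,\ U^TU\in Z'\}$ onto the rank $r$ part of $Z'$ has fibers of dimension $\binom r2$. Let $\tilde Z$ be an irreducible component of this set of dimension $\dim Z'+\binom r2$.

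\paragraph{A general point.}
Let $\mathcal S$ be the space of symmetric polynomials in $n$ variables of degree at most $n\lambda$. Let $w$ be a vector of $r$ variables. Fix $U=(u_1,\dots,u_n)\in\tilde Z$ with the following properties, which all hold on a dense open set.
\begin{enumerate}
\item[(G1)] $U$ is a smooth point. We write $\xi=(\xi_1,\dots,\xi_n)$ for the elements of its tangent space $T\subseteq\C^{r\times n}$.
\item[(G2)] For each $L\subseteq[n]$, the number $\dof(L):=\dim\{\xi_L:\xi\in T\}$ equals the dimension of the projection of $\tilde Z$ to the columns in $L$.
\item[(G3)] If $u_i=u_j$, then columns $i$ and $j$ agree on all of $\tilde Z$. In particular $\xi_i=\xi_j$ for all $\xi\in T$.
\item[(G4)] The rank of the linear map $\mathcal S\to\C[w]$, $h\mapsto h(U^Tw)$, is constant near $U$ in $\tilde Z$.
\end{enumerate}
From now on $Y=U^TU$. We will construct a graph invariant that is nonzero at $Y$.

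The function $\dof$ is subadditive, and $\dof(L)\le d|L|$. Moreover
\begin{equation}\label{eq:dofA}
\dof(A)\le d^2 .
\end{equation}
Indeed, each $U'\in\tilde Z$ has rank $r$, so the row space of $U'_A$ is the column space of $(U'_A)^TU'$. All $r$ rows of $U'_A$ therefore lie in the fixed subspace given by (A2).

\subsection{Node polynomials}

Put $z_l=\ip w{u_l}$ and $z=(z_1,\dots,z_n)$. For $\xi\in T$ put $\dot z^\xi_l=\ip w{\xi_l}$. A \emph{node polynomial} of degree at most $k$ is a tuple $f\in\C[w]^n$ of the form $f_l=P(z,z_l)$, where $P$ is a polynomial of degree at most $k$ in $n+1$ variables that is symmetric in the first $n$. Its \emph{support} is $\supp f=\{l:f_l\ne0\}$. Node polynomials form an algebra under coordinatewise operations. Since $\C[w]$ is a domain, $\supp(ff')=\supp f\cap\supp f'$.

The first lemma expresses the velocities $\dot z^\xi_l$ by node polynomials. The error depends on $l$ through only $q$ quantities.

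\begin{lemma}[Velocities]\label{lem:vel}
Let $L_0\subseteq[n]$ be nonempty. There are a node polynomial $J$ with $L_0\cap\supp J\ne\emptyset$, and polynomials $\kappa_{l,j}\in\C[w]$, with the following property. For every $\xi\in T$ there are a node polynomial $g^\xi$ and $\eta^\xi_1,\dots,\eta^\xi_q\in\C[w]$ such that
\begin{equation}\label{eq:vel}
g^\xi_l=\epsilon^\xi_l-J_l\,\dot z^\xi_l\quad\text{for all }l\in L_0,
\qquad\text{where }\ \epsilon^\xi_l=\sum_{j=1}^q\kappa_{l,j}\,\eta^\xi_j .
\end{equation}
The degrees of $J$, $g^\xi$ and $\epsilon^\xi_l$ are at most $a$.
\end{lemma}

\begin{proof}
\emph{Step 1: derivatives of relations.} Let $h\in\mathcal S$ satisfy $h(z)=0$ in $\C[w]$, and let $\xi\in T$. Choose a holomorphic curve $U(\tau)$ in $\tilde Z$ through $U$ with velocity $\xi$. By (G4), $h$ extends to a holomorphic family $h_\tau\in\mathcal S$ with $h_\tau(U(\tau)^Tw)=0$. Differentiating at $\tau=0$ gives
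\begin{equation}\label{eq:deriv}
\sum_l(\partial_lh)(z)\,\dot z^\xi_l=h^\xi(z),\qquad\text{where }\ h^\xi=-\partial_\tau h_\tau|_{\tau=0}\in\mathcal S .
\end{equation}

\emph{Step 2: a relation.} Let $\Pi(t)=\prod_l(t-z_l)$. Consider polynomials $\Phi(t_0,\dots,t_q;v_0,\dots,v_q)$ of degree at most $n\lambda$ in each $t_j$ and of total degree at most $\lambda$ in $v$. They form a space of dimension $(n\lambda+1)^{q+1}\binom{\lambda+q+1}{q+1}$. Substituting $v_j=\Pi(t_j)$ gives a polynomial of degree at most $2n\lambda$ in each $t_j$ and at most $n\lambda$ in $w$. These lie in a space of dimension at most $2^{q+1}(n\lambda+1)^{q+1+d}$. By \eqref{eq:count}, the substitution kills some $\Phi\ne0$.

Choose such a $\Phi$ of least degree in $v$. This degree is positive, so after renumbering we may assume $\partial\Phi/\partial v_0\ne0$. By minimality, the substitution does not kill $\partial\Phi/\partial v_0$. Fix complex values of $t_1,\dots,t_q$ for which the result remains nonzero, and write $t=t_0$. Let $D_j(t)\in\C[w][t]$ be the result of the substitution in $\partial\Phi/\partial v_j$. Thus $D_0\ne0$.

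Before we set $z=U^Tw$, the substituted $\Phi$ is a polynomial in $t$ of degree at most $2n\lambda$ with coefficients in $\mathcal S$. Applying \eqref{eq:deriv} to each coefficient gives
\begin{equation}\label{eq:lin}
D_0(t)\,\dot\Pi^\xi(t)+\sum_{j=1}^qD_j(t)\,\dot\Pi^\xi(t_j)=P^\xi(z,t),
\qquad\text{where }\ \dot\Pi^\xi(t)=-\sum_{i}\dot z^\xi_i\,\frac{\Pi(t)}{t-z_i}.
\end{equation}
Here $P^\xi$ again has degree at most $2n\lambda$ in $t$ and coefficients in $\mathcal S$.

\emph{Step 3: evaluation at a point of the cloud.} Work in $\C(w)[t]$. Let $k$ be the least order of vanishing of $D_0\Pi'$ at the points $z_l$ with $l\in L_0$. For $l\in[n]$ define
\[
J_l=\partial_t^k(D_0\Pi')(z_l),\qquad g^\xi_l=\partial_t^kP^\xi(z,z_l),\qquad
\kappa_{l,j}=\partial_t^kD_j(z_l),\qquad \eta^\xi_j=\dot\Pi^\xi(t_j).
\]
Then $J$ and $g^\xi$ are node polynomials, and $J_l\ne0$ for some $l\in L_0$. The required degrees are at most $n\lambda+2n\lambda=a$.

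Let $l\in L_0$, and let $\mu$ be the multiplicity of $z_l$ as a root of $\Pi$. We have
\[
\dot\Pi^\xi(t)+\dot z^\xi_l\,\Pi'(t)=\sum_i\bigl(\dot z^\xi_l-\dot z^\xi_i\bigr)\frac{\Pi(t)}{t-z_i}.
\]
The terms with $z_i=z_l$ are zero by (G3). So this polynomial vanishes to order at least $\mu$ at $z_l$, while $\Pi'$ vanishes to order exactly $\mu-1$. Its product with $D_0$ thus vanishes to order greater than $k$. Hence $\partial_t^k(D_0\dot\Pi^\xi)(z_l)=-J_l\dot z^\xi_l$. Applying $\partial_t^k$ to \eqref{eq:lin} at $t=z_l$ gives \eqref{eq:vel}.
\end{proof}

Call $C\subseteq[n]$ \emph{free} if for each $l\in C$ some $\xi\in T$ is nonzero at $l$ and zero on $C\setminus\{l\}$. The next lemma cancels the error in \eqref{eq:vel}, and thereby removes almost all of a free set at once.

\begin{lemma}[Removing a free set]\label{lem:free}
Let $L_0$ and $J$ be as in Lemma~\ref{lem:vel}, and let $C\subseteq L_0\cap\supp J$ be free with $|C|>mN^2$. Then there is a node polynomial $f$ of degree at most $am$ with $1\le|C\cap\supp f|\le mN^2$.
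\end{lemma}

\begin{proof}
For $l\in C$, let $\hat\kappa_l\in\C(w)^N$ list the monomials of degree at most $m$ in $\kappa_{l,1},\dots,\kappa_{l,q}$. This vector is nonzero, since one entry is $1$. Choose disjoint subsets of $C$ one after another, $mN$ times. Each is chosen to index a basis of the $\C(w)$-span of the vectors $\hat\kappa_l$ not used so far. Each has between $1$ and $N$ elements, so a nonempty set $C'$ of at least $|C|-mN^2$ indices is left over. The spans are nested, with dimensions in $\{1,\dots,N\}$. Hence $m$ of the chosen sets, say $B_1,\dots,B_m$, have the same span. This span contains $\hat\kappa_l$ for all $l\in C'$.

As $C$ is free, there are $\xi^1,\dots,\xi^m\in T$ such that, for $l\in C$, we have $\xi^i_l\ne0$ exactly when $l\in B_i$. Put $\epsilon_l=(\epsilon^{\xi^1}_l,\dots,\epsilon^{\xi^m}_l)$. For $Q\in\C[y_1,\dots,y_m]$ of degree at most $m$, the value $Q(\epsilon_l)$ is a linear function of $\hat\kappa_l$ whose coefficients lie in $\C[w]$ and do not depend on $l$. Therefore:
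\begin{quote}
$(\ast)$ If $Q(\epsilon_l)=0$ for all $l$ in one of the sets $B_i$, then $Q(\epsilon_l)=0$ for all $l\in B_1\cup\dots\cup B_m\cup C'$.
\end{quote}

The polynomials $Q$ of degree at most $1$ in each variable form a space of dimension $2^m$. Requiring $Q(\epsilon_l)=0$ for all $l\in B_1$ imposes at most $n(am+1)^d$ linear conditions over $\C$. By \eqref{eq:count} there is a nonzero solution. Let $Q$ be one of least degree. It is not constant, so $\partial_iQ\ne0$ for some $i$. By minimality, $(\partial_iQ)(\epsilon_l)$ is nonzero for some $l\in B_1$. By $(\ast)$, it is then nonzero for some $l^*\in B_i$.

Let $f=Q(g^{\xi^1},\dots,g^{\xi^m})$. For $l\in C'$ all the velocities in \eqref{eq:vel} are zero, so $f_l=Q(\epsilon_l)=0$. At $l^*$ only the $i$-th velocity is nonzero. Since $Q$ is affine in $y_i$ and $Q(\epsilon_{l^*})=0$,
\[
f_{l^*}=-J_{l^*}\,\dot z^{\xi^i}_{l^*}\,(\partial_iQ)(\epsilon_{l^*})\ne0 .\qedhere
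\]
\end{proof}

Repeating this step leaves a set with few degrees of freedom. The maximality of $A$ then forces that set to lie almost entirely in $A$.

\begin{lemma}[Selecting few points]\label{lem:select}
Let $L_0\subseteq[n]$ be nonempty. There are a node polynomial $f$ of degree at most $a(1+mb\log n)$ and a univariate polynomial $\chi$ of degree at most $nb$ such that the set
\[
L=\Bigl\{l\in L_0:\ f_l\ne0,\ \ \sum_{j}\chi(Y_{lj})\ne0\Bigr\}
\]
is nonempty, satisfies $|L\setminus A|<b$, and is of one of two types:
\begin{enumerate}
\item[\textup{(I)}] $L\subseteq A$;
\item[\textup{(II)}] every entry of $Y_{L\bullet}$ is also an entry of $Y_{(L\setminus A)\bullet}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the choice of $f$.} Start with $f=J$, and write $L'=L_0\cap\supp f$ and $\ell=|L'\setminus A|$. Let $C$ be a minimal subset of $L'\setminus A$ with $\dof(C)=\dof(L'\setminus A)$. Minimality makes $C$ free. If $|C|>mN^2+\ell/b$, multiply $f$ by the polynomial from Lemma~\ref{lem:free} and repeat. Each round multiplies $\ell$ by less than $1-1/b$ and keeps it positive, so there are at most $b\log n$ rounds. At the end $L'$ is nonempty and
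\begin{equation}\label{eq:few}
\dof(L'\setminus A)\le d|C|\le dmN^2+d\ell/b .
\end{equation}

\emph{Step 2: $\ell<b$.} Suppose $\ell\ge b$, and let $A'=A\cup L'$. By \eqref{eq:dofA} and \eqref{eq:few},
\[
\dof(A')+d^2\le K\ell/b .
\]
Let $\Lambda\subseteq\C^{A'}$ be the row space of $U_{A'}$. Let $Z_1$ be the cone of those $Y'\in Z'$ for which all columns of $Y'_{A'\bullet}$ lie in $\Lambda$. By (G2), the fiber $\{U'\in\tilde Z:U'_{A'}=U_{A'}\}$ has dimension at least $\dim\tilde Z-\dof(A')$. The Gram map sends it into $Z_1$, so $\dim Z_1\ge\dim Z'-\dof(A')$.

For $Y'\in Z_1$, the symmetric block $Y'_{A'A'}$ lies in $\Lambda\otimes\Lambda$. Its vanishing therefore amounts to at most $d^2$ homogeneous linear equations. The cone that they cut out of $Z_1$ has a component $Z''$ of dimension at least $\dim Z'-K\ell/b$. Then $(Z'',A')$ is admissible and $|A'|=|A|+\ell>|A|$, a contradiction.

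\emph{Step 3: the choice of $\chi$.} If $L'$ satisfies (II), take $\chi=1$, so that $L=L'$. Otherwise some row $l\in L'$ has an entry $y$ that occurs in no row of $L'\setminus A$. Take $\chi$ with $\chi(y)=1$ that vanishes on all other values in row $l$ and on all values in the rows of $L'\setminus A$. There are fewer than $nb$ such values. Then $l\in L\subseteq A$.
\end{proof}

\subsection{Construction of the invariant}

We need one more interpolation lemma. A \emph{multiset polynomial} is a symmetric polynomial function of $n$ points of $\C^k$.

\begin{lemma}[Isolating a multiset]\label{lem:multi}
Let $E\subset\C$ be finite, and let $\mathcal M$ be a nonempty family of $n$-element multisets of points of $E^k$. Then some multiset polynomial of degree at most $(k|E|+2n)\log_2|\mathcal M|$ is nonzero on exactly one member of $\mathcal M$.
\end{lemma}

\begin{proof}
By induction, it suffices to find, for $|\mathcal M|\ge2$, a polynomial of degree at most $k|E|+2n$ that is nonzero on at least one member and on at most half of them.

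Call a point of $E^k$ \emph{varying} if its multiplicity is not the same in all members. Let $v\ge1$ be the number of varying points. One of them, $y$, has average multiplicity at most $n/v$ over $\mathcal M$. There is a polynomial on $\C^k$ of degree at most $\min\{v,k|E|\}$ that equals $1$ at $y$ and $0$ at the other varying points. Summing it over a multiset and subtracting a constant gives a multiset polynomial $\mu$ that equals the multiplicity of $y$ on every member of $\mathcal M$.

Let $h=\lfloor2n/v\rfloor$. Fewer than half of the members have $\mu>h$. If there is one, use $\prod_{j=0}^h(\mu-j)$. Otherwise $\mu$ takes at least two values, all in $\{0,\dots,h\}$, and we omit from the product the factor of the least frequent value taken. In both cases the degree is at most $(h+1)\min\{v,k|E|\}\le2n+k|E|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
We choose sets $L_1,L_2,\dots$ successively, and write $V_i$ for the span of $\{u_l:l\in L_i\}$. As long as $V_1+\dots+V_{i-1}\ne\C^r$, apply Lemma~\ref{lem:select} with
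\[
L_0=\{l:\ u_l\notin V_1+\dots+V_{i-1}\},
\]
and call the result $f^{(i)},\chi^{(i)},L_i$. This stops after at most $d$ steps. Let $W$ be the sum of the $V_i$ with $L_i$ of type (I), and let $S$ be the sum of the others. Then $S+W=\C^r$. By (A1), $W$ is orthogonal to every $u_l$ with $l\in A$, and in particular to itself. Let $B=\bigcup_i(L_i\setminus A)$, and let $E$ consist of $0$ and the entries of $Y_{B\bullet}$. Then $|B|<db$ and $|E|\le dnb$.

For each $i$ choose indices in $L_i$ whose points form a basis of $V_i$. Concatenate these \emph{blocks} into a tuple $\psi\in[n]^p$, where $1\le p\le d^2$.

We will build a polynomial $\Theta$ in a $p\times p$ matrix and a $p\times n$ matrix, symmetric in the columns of the second. Any such $\Theta$ gives a graph invariant
\[
I(Y')=\sum_{\phi\in[n]^p}\Theta\bigl(Y'_{\phi\phi},\,Y'_{\phi\bullet}\bigr).
\]
Say that $\phi$ \emph{survives} if its term is nonzero at $Y'=Y$. We construct $\Theta$ as a product, adding factors in four steps and always keeping at least one survivor.

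\emph{Step 1: fixing the spans.} For $\theta\in\C^p$ put $w_\phi=\sum_j\theta_ju_{\phi_j}$. For each position $j$, lying in block $i$, include the factors
\[
f^{(i)}_{\phi_j}(w_\phi)\qquad\text{and}\qquad\sum_l\chi^{(i)}(Y_{\phi_jl}).
\]
They have the required form, because $z_l=\sum_j\theta_jY_{\phi_jl}$ at $w=w_\phi$. The points of $\psi$ span $\C^r$, so we can choose $\theta$ such that all these factors are nonzero for $\phi=\psi$.

If the points of $\psi$ in some set of positions are linearly independent, then the corresponding rows of $Y_{\psi\psi}$ have a nonzero maximal minor. Including that minor of $Y_{\phi\phi}$ as a factor forces the same independence on all survivors. We do this for each block. We also do it for each position $j$ in block $i$, taken together with a set of positions in earlier blocks at which $\psi$ gives a basis of $V_1+\dots+V_{i-1}$. The minors have total degree $O(d^3)$, and they ensure that $I(0)=0$.

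By induction on $i$, block $i$ of every survivor lies in $L_i$ and gives a basis of $V_i$. Indeed, if this holds for the earlier blocks, the minors place the points of block $i$ outside $V_1+\dots+V_{i-1}$. The other two factors then place their indices in $L_i$, and the points are independent.

\emph{Step 2: fixing the Gram matrix.} All indices of a survivor lie in $A\cup B$. By (A1), all entries of $Y_{\phi\phi}$ lie in $E$. One Lagrange factor of degree less than $|E|$ for each entry forces $Y_{\phi\phi}=Y_{\psi\psi}$.

\emph{Step 3: fixing the rows of type \textup{(II)}.} Let $\mathcal P$ be the set of positions in blocks of type (II). For a survivor, the rows of $Y_{\phi\bullet}$ indexed by $\mathcal P$ have entries in $E$. Their columns form one of at most $n^p$ multisets in $E^{\mathcal P}$. Include the factor from Lemma~\ref{lem:multi}, after which all survivors give the same multiset. Replace $\psi$ by one of the remaining survivors.

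\emph{Step 4: fixing all rows.} The other rows of $Y_{\phi\bullet}$ may still take too many values as $\phi$ varies. We first change to coordinates that take few values.

Two spanning tuples with the same Gram matrix differ by an orthogonal map. So for each survivor $\phi$ there is $\gamma\in O(r,\C)$ with $\gamma u_{\psi_j}=u_{\phi_j}$ for all $j$. By Step 1, $\gamma$ preserves $S$ and $W$. Consider the positive definite Hermitian form
\[
(v,v')_S=\sum_l\ip v{u_l}\,\overline{\ip{v'}{u_l}}\qquad(v,v'\in S).
\]
For $j,j'\in\mathcal P$, the value $(u_{\phi_j},u_{\phi_{j'}})_S$ depends only on the multiset fixed in Step 3. Hence every $\gamma$ preserves this form, and also the dual form on $S^*$. The map $W\to S^*$, $v\mapsto\ip v\cdot$, is compatible with the action of $\gamma$. It is injective, because $W$ is orthogonal to itself and $S+W=\C^r$. So $W$ carries a positive definite Hermitian form $(\cdot,\cdot)_W$ that is preserved by every $\gamma$.

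Define a conjugate-linear map $\sigma:\C^r\to W$ by
\[
(v,\sigma u)_W=\ip vu\qquad\text{for all }v\in W .
\]
It is surjective, it commutes with every $\gamma$, and $\sigma u_l=0$ for $l\in A$. To column $l$ of $Y_{\phi\bullet}$ attach the coordinates
\begin{equation}\label{eq:coords}
\ip{u_{\phi_j}}{u_l}\quad(j\in\mathcal P),\qquad\ip{\sigma u_{\phi_j}}{u_l}\quad(j\in[p]).
\end{equation}
The vectors $u_{\psi_j}$ with $j\in\mathcal P$ and $\sigma u_{\psi_j}$ with $j\in[p]$ span $S+W=\C^r$. So each of them is a linear combination of the points of $\psi$, and conversely. Applying $\gamma$ shows that the same coefficients work for every survivor. Thus the coordinates \eqref{eq:coords} are a fixed linear function of the column, and the column is a fixed linear function of them.

Each $\sigma u_{\phi_j}$ is either $0$ or $\sigma u_l$ with $l\in B$. Over all survivors and all columns, the coordinates \eqref{eq:coords} therefore take at most $2dnb$ values. Apply Lemma~\ref{lem:multi} to these coordinates and include the resulting factor.

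\emph{Conclusion.} All survivors now have the same matrix $Y_{\phi\phi}$ and the same multiset of columns of $Y_{\phi\bullet}$. They contribute the same nonzero number to $I(Y)$, so $I(Y)\ne0=I(0)$. Hence some homogeneous component of $I$ of positive degree is nonzero at $Y\in Z$. Step 1 contributes degree $O(d^3amb\log n)$, and Steps 2 to 4 contribute $O(d^5nb\log n)$. By \eqref{eq:sizes}, the total is at most $\omega^{O(1)}n^2/s$.
\end{proof}

\end{document}
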